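# Where the Walk from 2-Norm SVM to 1-Norm SVM Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

*The re-weighting algorithm approaches a 1-norm regularized problem by repeatedly rescaling the features and calling a 2-norm regularized solver. For a general convex error its iterations are known to decrease the objective. We determine where they lead. For every closed convex error that is bounded below, the iterates converge, and the objective approaches its limit at the rate $o(1/t)$. If the error is smooth on each of finitely many polyhedra, the limit is optimal over all features whose weight never becomes exactly zero. Flatness of the pieces cannot be dropped: the claim fails on an open set of starts for a maximum of two smooth strongly convex functions. For almost every training set, the unmodified algorithm converges to a 1-norm SVM optimum, with or without a bias. The rate is linear for the hard margin and the hinge loss, and $O(1/t^2)$ for the squared hinge loss. On sparse data the algorithm can fail from an open set of starts, but a one-line safeguard gives the same guarantees on every training set.*

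## 1 Introduction

The 1-norm support vector machine (SVM) [20] is an instance of the problem

$$\min_{w\in\mathbb R^d}\ F(w)=\underbrace{\|w\|_1}_{\text{regularizer}}+\underbrace{E(w)}_{\text{error}}. \tag{1}$$

Throughout, an *error* is a proper, lower semicontinuous, convex function $E:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ that is bounded below. Given examples $(x_j,y_j)\in\mathbb R^d\times\{-1,1\}$ and $C>0$, the *SVM errors* are

$$E(w)=C\sum_{j=1}^m \operatorname{loss}\big(y_j(x_j\cdot w+b)\big). \tag{2}$$

Here $\operatorname{loss}(s)$ is the hinge loss $\max(0,1-s)$ (L1-SVM), its square (L2-SVM), or the hard-margin loss, which is $0$ for $s\ge1$ and $+\infty$ otherwise. Either $b=0$, or (2) is minimized over an unregularized bias $b$. With a bias we assume that both labels occur. With the hard margin we assume that the data are separable.

Kujala, Aho and Elomaa [11] study the *re-weighting algorithm* (RW), which needs only a black-box solver for the 2-norm regularized problem. Their main result is a lower bound on the decrease of $F$ in one iteration, valid for any convex error. The bound deteriorates as coordinates approach zero, as they must if the iterates are to reach a sparse solution. It therefore leaves open whether the iterates converge, whether their limit is optimal, and how fast it is approached. The later convergence guarantees that we know of either change the iteration by smoothing or damping, or are confined to least-squares errors and affine constraints (see Section 5).

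We make three contributions. First, we prove that the iterates converge for *every* error and every start, and that the objective approaches its limit at the rate $o(1/t)$. No smoothness, uniqueness or Łojasiewicz-type assumption is needed, and the exponent is the best possible.

Second, we identify the limit. Suppose that $E$ is continuously differentiable on each of finitely many polyhedra that cover its domain. Then an exact zero in some iterate is the only obstacle to optimality. This covers all SVM errors, for which we also obtain sharp rates. With a single curved kink the statement is false, already for $d=3$. Thus convexity, which suffices for the descent theorem of [11], does not suffice for optimality.

Third, we show that exact zeros do no harm for almost every training set. Hence the algorithm of [11], with its original all-ones start, solves the 1-norm SVM for almost all data. A vanishing relative floor on the weights extends this to all data.

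Section 2 recalls the background. Section 3 presents the algorithm and the convergence theorems. Section 4 gives examples that show the limits of these theorems. Section 5 discusses earlier work, and Section 6 concludes. The proofs of the theorems are in Appendix A.

## 2 Theoretical Background

The link between the two regularizers is the inequality $|s|\le s^2/(2\eta)+\eta/2$ for $\eta>0$, which is tight at $\eta=|s|$. Grandvalet [8] related the lasso to an adaptive quadratic penalty, and Figueiredo [7] derived the resulting updates as an EM algorithm. For a general error the updates are

$$u^t=\arg\min_w\ \frac12\sum_{i=1}^d\frac{w_i^2}{\eta_i^t}+E(w),\qquad \eta^{t+1}=|u^t|, \tag{3}$$

where $\eta^t_i=0$ forces $w_i=0$. Absolute values, maxima, square roots and inequalities of vectors are coordinate-wise, and $\otimes$ denotes the coordinate-wise product.

Theorems 2 and 3 of [11] concern one step of (3). If some vector supported in the support of $u^t$ is better than $u^t$, they give $F(u^{t+1})\le F(u^t)-c^2/2$, with an explicit $c>0$ that depends on $u^t$.

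We use basic convex analysis [16], including the following facts.

- The subdifferential $\partial E$ has a closed graph.
- A differentiable convex function on $\mathbb R^d$ is continuously differentiable.
- A nonempty polyhedron that contains no line is the sum of the convex hull of its vertices and its recession cone.

We also use *Hoffman's bound* [9]. For every matrix $A$ there is a constant $K_A$ such that

$$\operatorname{dist}\big(w,\{w':Aw'\le a\}\big)\le K_A\,\|\max(Aw-a,0)\|$$

for all $w$ and all $a$ for which the set is nonempty.

## 3 The Re-Weighting Algorithm

**Algorithm 1** Re-weighting with an optional floor

> **Input:** weights $\eta^0>0$ (all ones by default) and numbers $\theta_t\in[0,\frac12]$ with $\theta_t\to0$.
>
> **for** $t=0,1,2,\dots$ **do**
>
> 1. Let $w$ minimize $\frac12\|w\|^2+E(w\otimes\sqrt{\eta^t})$.
> 2. Set $u^t:=w\otimes\sqrt{\eta^t}$.
> 3. Set $\eta^{t+1}:=\max(|u^t|,\theta_t\eta^t)$.

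For an SVM error, line 1 trains a standard SVM after multiplying feature $i$ by $\sqrt{\eta_i^t}$. We consider two versions. In *plain RW* all $\theta_t$ are zero. This is (3), and with the default start it is the algorithm of [11]. In *floored RW* all $\theta_t$ are positive, for example $\theta_t=1/(t+2)$.

A zero weight stays zero. We say that feature $i$ *survives* if $\eta_i^t>0$ for all $t$; its weight may still tend to zero. Let $R$ be the set of surviving features, and let $F_R$ be the minimum of $F$ over vectors supported in $R$. In floored RW all features survive.

### 3.1 Intuition

Put $z_i^t=u_i^t/\eta_i^t$ for $i\in R$. Plain RW multiplies the $i$th weight by $|z_i^t|$. When all weights are positive, $-z^t$ is a subgradient of $E$ at $u^t$. If $z^t$ converges, no coordinate of its limit can exceed one in absolute value, because the weights are bounded. This supplies the optimality condition for (1).

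The difficulty is that $z^t$ can oscillate at a kink of $E$ even when $u^t$ converges. Two useful features can take turns, one growing moderately while the other shrinks drastically, so that both weights tend to zero. We show that curved kinks can sustain this behavior and flat ones cannot.

### 3.2 Theory

Theorems 1–3 hold for both plain and floored RW, from every start $\eta^0>0$.

#### 3.2.1 Any Convex Error Gives a Limit

**Theorem 1.** *For every error $E$, the iterates $u^t$ converge to a vector $\bar u$. This vector minimizes $F$ among the vectors supported in the support of $\bar u$. Moreover,*

$$\sum_t|F(u^t)-F(\bar u)|<\infty\qquad\text{and}\qquad |F(u^t)-F(\bar u)|=o(1/t).$$

The proof is in Appendix A.1. The theorem does not yet say that features with vanishing weights deserve to be discarded.

#### 3.2.2 Flat Kinks Give Optimality

We say that an error $E$ *has flat kinks* if its domain is a finite union of polyhedra $P_k$, and $E=f_k$ on $P_k$ for some continuously differentiable $f_k:\mathbb R^d\to\mathbb R$.

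This class contains all differentiable, polyhedral and piecewise linear-quadratic errors, together with their proper sums. In particular, it contains all SVM errors. The hard-margin and L1-SVM errors are polyhedral, and remain so after minimization over $b$. The L2-SVM error is differentiable. With a bias this holds because freezing an optimal $b$ gives a differentiable function that touches the convex function $E$ from above.

**Theorem 2.** *Let $E$ have flat kinks. Then $z_i^t$ converges to some $\bar z_i\in[-1,1]$ for every $i\in R$, and $F(\bar u)=F_R$. In particular:*

1. *Plain RW converges to a minimizer of (1) whenever no iterate has a zero coordinate.*
2. *Floored RW always converges to a minimizer of (1).*

The proof is in Appendices A.2 and A.3.

#### 3.2.3 Rates for the SVM Errors

**Theorem 3.**

*(a) Let $E$ be polyhedral, for instance a hard-margin or L1-SVM error. Then, with $\max\emptyset=0$,*

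$$\lim_{t\to\infty}\big(F(u^t)-F_R\big)^{1/t}=\max\{|\bar z_i|: i\in R,\ |\bar z_i|<1\}<1 .$$

*(b) Let $E$ be an L2-SVM error. Then $F(u^t)-F_R=O(1/t^2)$.*

Neither part assumes that the minimizer is unique. The proof is in Appendix A.4.

#### 3.2.4 Almost Every Training Set Is Solved

It remains to deal with exact zeros in plain RW. Let $X\in\mathbb R^{m\times d}$ have the rows $x_j$.

**Theorem 4.** *Fix $m$, $d$, the labels, $C$, the start $\eta^0>0$, and one of the three losses, with or without a bias. For Lebesgue-almost every $X$ (separable, in the hard-margin case), plain RW has the following property: either no iterate has a zero coordinate, or the iterates reach the zero vector and this vector minimizes $F$.*

*Consequently, for almost every $X$ plain RW converges to a 1-norm SVM optimum. The objective converges linearly for the hard margin and the L1-SVM, and at the rate $O(1/t^2)$ for the L2-SVM.*

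The proof is in Appendix A.5.

## 4 Worst-Case Behavior of Re-Weighting

All examples in this section concern plain RW.

### 4.1 Speed of Convergence

Let $d=1$ and $E(w)=|w|^p/p-w$ with $p\ge2$. The iterates are positive, satisfy $u^t=u^{t-1}(1-(u^t)^{p-1})$, and decrease to the minimizer $0$. For $s_t=(u^t)^{1-p}$ we get $s_{t-1}=s_t(1-1/s_t)^{p-1}$, so $s_t-s_{t-1}\to p-1$. Hence

$$F(u^t)-F(0)=(u^t)^p/p=\Theta\big(t^{-p/(p-1)}\big).$$

As $p$ is arbitrary, the exponent in Theorem 1 cannot be improved.

Next take the L2-SVM without a bias, with $C=\frac12$ and the single example $x_1=y_1=1$. From $\eta^0=1$ we get $u^t=1/(t+2)$ and $F(u^t)-\min F=\frac12(t+2)^{-2}$. Thus Theorem 3(b) is sharp.

### 4.2 The Effect of Sparse Data

Theorem 4 cannot be restated for all data and almost every start. Take the hard-margin SVM, or the L1-SVM with $C\ge1$, without a bias and with

$$y_1x_1=(2,1,0),\qquad y_2x_2=(0,6,24).$$

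For $\eta^0$ near the all-ones vector, the first iterate is $u^0=\alpha\,\eta^0\otimes(2,1,0)$ with $\alpha=1/(4\eta_1^0+\eta_2^0)$. Indeed, the first example has margin one and multiplier $\alpha<1$, while the second has margin close to $6/5$. So the third feature is lost. Every $w$ with $w_3=0$ satisfies

$$F(w)\ge\|w\|_1+\tfrac12(1-2w_1-w_2)+\tfrac1{12}(1-6w_2)\ge\tfrac{14}{24},$$

whereas $F(\frac12,0,\frac1{24})=\frac{13}{24}$. Plain RW therefore fails from an open set of starts. Floored RW solves this instance by Theorem 2.

### 4.3 The Effect of a Curved Kink

Without flat kinks, RW can fail although no feature is ever lost.

**Theorem 5.** *There are strongly convex $C^2$ functions $f_+,f_-$ on $\mathbb R^3$ such that the error $E=\max(f_+,f_-)$ has the following property. From every start in $[0.9,1.1]^3$, all iterates of plain RW are strictly positive, but their limit satisfies $F(\bar u)>\min F+\frac14$.*

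The proof is in Appendix A.6. In this example the hypotheses of the descent theorem of [11] hold at every iteration.

## 5 Related Work and Discussion

### 5.1 Related Methods

The closest result for the unmodified iteration is due to Rajaratnam et al. [15]. They prove convergence to the lasso solution from a random start, for the squared error with a design in general position and a further nondegeneracy condition. Theorems 1 and 2 allow nonsmooth and constrained errors and need no such conditions. Section 4.2 shows that a random start alone is not enough for the SVM. For general errors, Bach et al. [1] point out that the unsmoothed alternating scheme need not work.

Most analyses modify the iteration. Beck [2] proves an $O(1/t)$ rate for a smoothed objective, with a constant that depends on the smoothing. For basis pursuit under a null space property, adaptive smoothing gives local [4] and global [13] linear rates, which were recently extended to the nuclear norm [12]. Ene and Vladu [6] obtain explicit iteration bounds under affine constraints with a different re-weighting rule. Straszak and Vishnoi [18] analyze a damped iteration for basis pursuit, and give a start from which the plain iteration fails.

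Several of our tools have precedents. The Kullback–Leibler potential in Appendix A.1 is classical for multiplicative and entropy-like proximal methods on the positive orthant [5, 10], and a related potential appears in [18]. We apply it locally, around a cluster point that need not be optimal.

The update $\eta_i\leftarrow\eta_i|z_i|$ is that of Lawson's algorithm for Chebyshev approximation [14], where accidental zero weights are a known cause of failure; see [19]. The main inequality of Appendix A.2 is inspired by the monotonicity of that algorithm. The factor in Theorem 3(a) is the analogue of Cline's rate [3]. The boundedness step in Appendix A.3 is a polyhedral form of the boundedness of scaled projections [17].

### 5.2 Discussion on Performance

Our rates count calls to an exact 2-norm solver. They are asymptotic: the constants, and the time at which the rates set in, depend on the instance and the start. They do not give a data-independent bound on the number of calls.

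The floor can be applied sparingly. The proofs of Theorems 1–3 use only condition (4) below, so it is enough to apply the floor to coordinates that are exactly zero. For almost every training set, this leaves the iterates of plain RW unchanged.

The error in Theorem 5 is not semialgebraic. We do not know whether Theorem 2 extends to all semialgebraic errors.

## 6 Conclusion

Re-weighting converges for every convex error. When the kinks of the error are flat, its limit is optimal over all features that are never set exactly to zero, and a single curved kink can destroy this property. For the SVM, the walk that starts at the 2-norm solution ends at a 1-norm solution for almost every training set. With a vanishing floor it does so for every training set.

## A Proofs

We begin with a reduction for Theorems 1–3. After finitely many iterations the support of $\eta^t$ equals $R$. If $R$ is empty, the iterates are eventually zero and there is nothing to prove. Otherwise, discard these initial iterations and restrict $E$ to the coordinates in $R$. The restriction is an error, and it inherits each of the properties assumed in Theorems 2 and 3.

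We may therefore assume that all weights are positive. Then

$$u^t=\eta^t\otimes z^t,\qquad \eta^{t+1}=\eta^t\otimes r^t>0,\qquad |z_i^t|\le r_i^t\le\max(|z_i^t|,\theta_t), \tag{4}$$

where the second equation defines $r^t$. Optimality in the weighted problem means that $-z^t\in\partial E(u^t)$, that is,

$$E(w)\ge E(u^t)+\sum_i\eta_i^t(z_i^t)^2-z^t\cdot w\qquad\text{for all }w. \tag{5}$$

Inside sums we omit the superscript $t$ from $\eta_i$, $z_i$ and $r_i$.

### A.1 Proof of Theorem 1

Define

$$\Phi_t=E(u^t)+\|\eta^{t+1}\|_1,\qquad \delta_t=\sum_i\eta_i(1-r_i)^2 .$$

Call $i$ *floored* at time $t$ if $r_i^t>|z_i^t|$. In that case $r_i^t\le\frac12$, so $\eta_i^{t+1}\le2\eta_i^t(1-r_i^t)^2$. Hence

$$0\le\Phi_t-F(u^t)=\big\|\eta^{t+1}-|u^t|\big\|_1\le2\delta_t. \tag{6}$$

Step 1 shows that $\Phi_t$ decreases. Step 2 gives a potential that decreases near any cluster point. Step 3 deduces convergence.

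**Step 1.** Apply (5) with $w=u^{t-1}$ and use $|u^{t-1}|\le\eta^t$. This gives

$$\Phi_{t-1}-\Phi_t\ge\sum_i\eta_i(z_i^2-|z_i|+1-r_i)+\sum_i\big(|z_iu_i^{t-1}|-z_iu_i^{t-1}\big).$$

The function $s^2-s$ decreases on $[0,\frac12]$, so $z_i^2-|z_i|\ge r_i^2-r_i$ whether or not $i$ is floored. Thus

$$\Phi_{t-1}-\Phi_t\ge\delta_t+\sum_i\big(|z_iu_i^{t-1}|-z_iu_i^{t-1}\big)\ge\delta_t. \tag{7}$$

Since $E$ is bounded below, $\Phi_t$ converges, $\delta_t\to0$, and $\eta^t$ and $u^t$ are bounded. Inequality (5) and $|z^t|\le r^t$ also give, for every $w$,

$$\Phi_t-F(w)\le\sum_i\big[\,|w_i|(r_i-1)+\eta_i(r_i-z_i^2)\big]. \tag{8}$$

**Step 2.** Let $\bar u$ be a cluster point of $u^t$, let $S$ be its support, and put $a=|\bar u|$. By lower semicontinuity and (6), the numbers $\Delta_t=\Phi_t-F(\bar u)$ are nonnegative. Define

$$D(\eta)=\sum_{i\in S}\Big(a_i\ln\frac{a_i}{\eta_i}-a_i+\eta_i\Big)+\sum_{i\notin S}\eta_i .$$

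Every summand is nonnegative, and $D(\eta)\to0$ if and only if $\eta\to a$. We have

$$D(\eta^t)-D(\eta^{t+1})=\sum_{i\in S}a_i\ln r_i+\sum_i\eta_i(1-r_i).$$

Subtracting (8) with $w=\bar u$ yields

$$D(\eta^t)-D(\eta^{t+1})-\Delta_t\ge\sum_i\eta_i(1-2r_i+z_i^2)-\sum_{i\in S}a_i(r_i-1-\ln r_i). \tag{9}$$

Each term of the first sum is nonnegative, because $r_i=|z_i|$ or $r_i\le\frac12$.

Choose $\varepsilon>0$ such that $D(\eta)\le\varepsilon$ implies $\eta_i\ge\frac34a_i$ for $i\in S$. Choose $T$ such that $\delta_t<a_i/12$ for all $t\ge T$ and $i\in S$. Suppose that $t\ge T$ and $D(\eta^t)\le\varepsilon$. Then each $i\in S$ has $r_i>\frac23$, so $r_i=|z_i|$ and

$$a_i(r_i-1-\ln r_i)\le\frac{a_i(1-r_i)^2}{2\min(1,r_i)}\le\eta_i(1-r_i)^2.$$

The right side of (9) is therefore nonnegative. We have shown that

$$t\ge T\ \text{ and }\ D(\eta^t)\le\varepsilon\quad\Longrightarrow\quad D(\eta^{t+1})\le D(\eta^t)-\Delta_t. \tag{10}$$

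**Step 3.** By (6), $a$ is a cluster point of $\eta^t$. So (10) applies at some time, and by induction at all later times. It follows that $D(\eta^t)\to0$ and $\sum_t\Delta_t<\infty$. As $\Delta_t$ is nonincreasing, $\Delta_t=o(1/t)$. By (6) and (7), $|F(u^t)-F(\bar u)|\le2\Delta_{t-1}$, which proves both estimates in the theorem.

We now know that $\eta^t\to a$ and $|u^t|\to a$, and hence that $|z_i^t|\to1$ for $i\in S$. A sign change of coordinate $i\in S$ contributes $2|z_i^tu_i^{t-1}|$ to (7), and this quantity tends to $2a_i>0$. So there are only finitely many such changes. Therefore

$$u^t\to\bar u,\qquad z_i^t\to\operatorname{sign}(\bar u_i)\quad(i\in S). \tag{11}$$

Finally, let $w$ be supported in $S$. In (8) the terms with $i\in S$ tend to zero, and every other term is at most $\eta_i^{t+1}\to0$. Hence $F(\bar u)\le F(w)$. □

### A.2 A Lemma That Excludes Oscillation

**Lemma 6.** *Let $u^t,\eta^t,z^t,r^t\in\mathbb R^n$, $n\ge1$, satisfy (4) with $\eta^t>0$ and $\theta_t\to0$. Suppose that $z^t$ is bounded, and let $Z$ be its set of cluster points. Assume that along every sequence of times with $z^t\to p$,*

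$$u^t\cdot p=\min_{q\in Z}u^t\cdot q\qquad\text{for all but finitely many of these times.} \tag{12}$$

*Then at least one coordinate of $z^t$ converges.*

*Proof.* The number $\rho=\limsup_t\|\eta^t\|_1^{1/t}$ is finite, because $r^t$ is bounded. Define

$$W_t=\min_{q\in Z}u^t\cdot q-\rho\|\eta^{t+1}\|_1 .$$

Since $|u^t|\le\eta^{t+1}$ and $Z$ is compact,

$$\limsup_t|W_t|^{1/t}\le\rho. \tag{13}$$

**Step 1.** Consider any sequence of times along which $z^t\to p$. Along it $r^t\to|p|$. Eventually $z_i^tp_i=r_i^t|p_i|$ for all $i$: this is trivial if $p_i=0$, and otherwise $z_i^t$ has the sign of $p_i$ and $r_i^t=|z_i^t|$. Use (12) at time $t$, and use $p$ as a candidate in the minimum at time $t-1$. For late times of the sequence this gives

$$W_t=\sum_i\eta_ir_i(|p_i|-\rho),\qquad W_{t-1}\le\sum_i\eta_i(|p_i|-\rho)-\sum_i\sigma_i^t, \tag{14}$$

where $\sigma_i^t=\eta_i^t|p_i|-u_i^{t-1}p_i\ge0$. Consequently, for late times of the sequence,

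$$\begin{aligned}W_t-\rho W_{t-1}&\ge\sum_i\eta_i(r_i-\rho)(|p_i|-\rho)+\rho\sum_i\sigma_i^t\\&\ge\frac12\sum_i\eta_i(|p_i|-\rho)^2+\rho\sum_i\sigma_i^t.\end{aligned} \tag{15}$$

The second inequality holds term by term. Coordinates with $|p_i|=\rho$ contribute exactly zero to the first sums, however large their weights are.

**Step 2.** Suppose that $\rho=0$. By (14), each sequence of Step 1 has a constant $c_p>0$ such that eventually $W_t\ge\max(0,c_pW_{t-1})$. Moreover, $W_t>0$ eventually along the sequence if $p\ne0$.

There is then a single $\kappa>0$ with $W_t\ge\kappa W_{t-1}$ for all large $t$. Otherwise we could choose times $t_k\to\infty$ with $W_{t_k}<W_{t_k-1}/k$, and a subsequence along which $z^t$ converges would contradict the preceding paragraph.

If $Z\ne\{0\}$, then $W_t>0$ at arbitrarily late times. This gives $\liminf_t W_t^{1/t}\ge\kappa$, contrary to (13). Hence $z^t\to0$. From now on let $\rho>0$.

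**Step 3.** Along a sequence of Step 1, (14) bounds $|W_t|$ by a constant times $\sum_i\eta_i\big||p_i|-\rho\big|$. As $p$ is fixed, this is at most another constant times $\sum_i\eta_i(|p_i|-\rho)^2$. So (15) gives $W_t-\rho W_{t-1}\ge c_p|W_t|$ eventually, for some $c_p>0$. The subsequence argument of Step 2 yields $\kappa\in(0,1)$ with

$$W_t-\rho W_{t-1}\ge\kappa|W_t|\qquad\text{for all large }t. \tag{16}$$

If $W_t$ were positive at one large time, (16) would make it grow by a factor of at least $\rho/(1-\kappa)$ at every later step, contrary to (13). Thus $W_t\le0$ for all large $t$, and (16) becomes $(1+\kappa)|W_t|\le\rho|W_{t-1}|$. Fixing $\tau$ with $\rho/(1+\kappa)<\tau<\rho$, we obtain $W_t=o(\tau^t)$.

**Step 4.** By the definition of $\rho$, some coordinate $i$ satisfies $\eta_i^t\ge\tau^t$ infinitely often. Call these times *heavy*. Take any sequence of heavy times with $z^t\to p$, and divide (15) by $\eta_i^t$. The left side tends to zero, and all terms on the right are nonnegative. Hence

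$$|p_i|=\rho\qquad\text{and}\qquad p_iu_i^{t-1}/\eta_i^t\to\rho.$$

In particular, $z_i^{t-1}$ and $z_i^t$ eventually both have the sign of $p_i$.

Every infinite sequence of heavy times has a subsequence of this kind. So $|z_i^t|\to\rho$ along the heavy times, and every sufficiently late heavy time satisfies $r_i^t>\tau$ and $z_i^{t-1}z_i^t>0$. The first inequality makes the next time heavy as well. Thus all late times are heavy, $|z_i^t|\to\rho$, and the sign of $z_i^t$ is eventually constant. □

### A.3 Proof of Theorem 2

Let $\bar u$ and $S$ be as in Appendix A.1. Step 1 describes the subgradients near $\bar u$. Step 2 bounds $z^t$. Step 3 applies Lemma 6, and Step 4 concludes.

**Step 1.** Let $N_k(u)$ be the normal cone of $P_k$ at $u$. For $u$ in the domain of $E$,

$$\partial E(u)=\bigcap_{k:\,u\in P_k}\big(\nabla f_k(u)+N_k(u)\big). \tag{17}$$

Indeed, if $g\in\partial E(u)$, then $u$ minimizes $f_k(w)-g\cdot w$ over each $P_k$ that contains it. This gives one inclusion. Conversely, let $g$ belong to the right side and let $E(w)<\infty$. An initial part of the segment from $u$ to $w$ lies in a single $P_k$. By convexity, $E(w)-E(u)\ge\nabla f_k(u)\cdot(w-u)\ge g\cdot(w-u)$.

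The cone $N_k(u)$ is generated by the normals of the inequalities of $P_k$ that are tight at $u$. So it takes finitely many values, all of them polyhedral cones. For large $t$, every $P_k$ that contains $u^t$ also contains $\bar u$, and each of its inequalities that is tight at $u^t$ is tight at $\bar u$. Hence

$$N_k(u^t)\perp u^t-\bar u\qquad\text{whenever $t$ is large and }u^t\in P_k. \tag{18}$$

**Step 2.** By (11), $z_S^t$ is bounded. Let $S'$ be the complement of $S$, and put

$$K_t=\{\zeta\in\mathbb R^{S'}:-(z_S^t,\zeta)\in\partial E(u^t)\}.$$

This set contains $z_{S'}^t$. By (17), it is defined by linear inequalities whose matrix comes from a finite list and whose right side is bounded in $t$.

By (17) and (18), for large $t$ the difference of two subgradients at $u^t$ is orthogonal to $u^t-\bar u$. Since $\bar u_{S'}=0$, this gives $\sum_{i\in S'}\eta_iz_i(\zeta_i-z_i)=0$ for all $\zeta\in K_t$. Therefore $z_{S'}^t$ is the unique minimizer of $\sum_{i\in S'}\eta_i\zeta_i^2$ over $K_t$.

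Let $O$ be a closed orthant containing $z_{S'}^t$. Write $z_{S'}^t=\zeta+h$, where $\zeta$ is a convex combination of vertices of $K_t\cap O$ and $h$ is a recession direction of this polyhedron. Both vectors lie in $O$, so $|\zeta|\le|z_{S'}^t|$. Minimality forces $z_{S'}^t=\zeta$. Each vertex solves a nonsingular system whose matrix comes from a finite list and whose right side is bounded. Hence $z^t$ is bounded.

**Step 3.** Let $\hat Z$ be the set of cluster points of $z^t$. The graph of $\partial E$ is closed, so $-\hat Z\subseteq\partial E(\bar u)$.

Consider a sequence of times with $z^t\to p$. Split it into finitely many classes, in each of which $u^t$ lies in a fixed $P_k$ and $N_k(u^t)$ is a fixed cone. In an infinite class, passing to the limit in (17) shows that $-p-\nabla f_k(\bar u)$ belongs to this cone. Use (18), and then (17) at $\bar u$. For all late times of the class and all $q\in\hat Z$, we get

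$$-p\cdot(u^t-\bar u)=\nabla f_k(\bar u)\cdot(u^t-\bar u)\ge-q\cdot(u^t-\bar u). \tag{19}$$

Let $V$ be the set of coordinates $i$ for which $z_i^t$ does not converge, and suppose that $V\ne\emptyset$. By (11), $\bar u_V=0$. All points of $\hat Z$ agree outside $V$, so (19) says that $u_V^t\cdot p_V\le u_V^t\cdot q_V$. Also, $z^t$ converges along every sequence of times along which $z_V^t$ does. Thus the sequences restricted to $V$ satisfy (12). By Lemma 6, some coordinate in $V$ converges, which is a contradiction. Hence $z^t\to\bar z$, with $-\bar z\in\partial E(\bar u)$.

**Step 4.** The positive sequence $\eta_i^t$ is bounded, and $\eta_i^{t+1}/\eta_i^t\to|\bar z_i|$. So $|\bar z_i|\le1$. Together with (11), this makes $\bar z$ a subgradient of the 1-norm at $\bar u$. Therefore $0\in\partial F(\bar u)$. □

### A.4 Proof of Theorem 3

**Part (a).** The subdifferential of a polyhedral function takes finitely many values, and they are closed sets. Since $z^t\to\bar z$, it follows that $-\bar z\in\partial E(u^t)$ for all large $t$. As $-\bar z\in\partial E(\bar u)$ too, we have $E(u^t)-E(\bar u)=-\bar z\cdot(u^t-\bar u)$.

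Furthermore, $\bar z\cdot\bar u=\|\bar u\|_1$, and $u_i^t$ eventually has the sign of $\bar z_i$ whenever $\bar z_i\ne0$. Hence, for large $t$,

$$F(u^t)-F(\bar u)=\sum_i(1-|\bar z_i|)\,|u_i^t|.$$

The limit $r_i^t\to|\bar z_i|$ gives $(\eta_i^t)^{1/t}\to|\bar z_i|$. So $|u_i^t|^{1/t}=(\eta_i^t|z_i^t|)^{1/t}\to|\bar z_i|$, and (a) follows.

**Part (b), Step 1.** We first derive the standard quadratic growth estimate. Let $\Omega$ be the polyhedron of points $\omega=(w,b,s,\xi)$ with $|w|\le s$ and $\xi_j\ge1-y_j(x_j\cdot w+b)$, where $b=0$ if there is no bias. Then $F(w)$ is the minimum of $G(\omega)=\sum_is_i+C\|\xi\|^2$ over the remaining variables. For a minimizer $\omega^*$ of $G$ on $\Omega$,

$$G(\omega)-G(\omega^*)=\ell(\omega)+C\|\xi-\xi^*\|^2,$$

where $\ell(\omega)=\nabla G(\omega^*)\cdot(\omega-\omega^*)$ is nonnegative on $\Omega$. The minimizers of $G$ thus form the polyhedron $\{\omega\in\Omega:\ell(\omega)=0,\ \xi=\xi^*\}$. Its projection $U$, the set of minimizers of $F$, is also a polyhedron. Since $F(u^t)-F(\bar u)\le\Delta_t\to0$, Hoffman's bound gives $\operatorname{dist}(u^t,U)=O(\sqrt{\Delta_t})$.

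**Step 2.** Add the constraints $|w_i|\le|u_i^t|$ for $i\notin S$ to a fixed system of inequalities for $U$. The enlarged system is satisfied by $\bar u$, and its matrix does not depend on $t$. The vector $u^t$ satisfies the added constraints. By Hoffman's bound, the system has a solution $w$ with $\|w-u^t\|=O(\sqrt{\Delta_t})$.

For large $t$, every coordinate satisfies $\big||w_i|-|u_i^t|\big|\le|u_i^t|=O(\eta_i^t)$. Outside $S$ this follows from the added constraints, and on $S$ it follows from $u_i^t\to\bar u_i\ne0$. The geometric mean of the two bounds gives

$$\big||w_i|-|u_i^t|\big|=O\big(\sqrt{\eta_i^t}\,\Delta_t^{1/4}\big).$$

**Step 3.** Insert this $w$ into (8). A floored coordinate contributes at most $2\eta_i(1-r_i)^2$. Any other coordinate contributes $(r_i-1)(|w_i|-|u_i^t|)$. Therefore

$$\Delta_t\le2\delta_t+O\big(\sqrt{\delta_t}\,\Delta_t^{1/4}\big).$$

With (7), this yields $\Delta_{t-1}-\Delta_t\ge\delta_t\ge c\Delta_t^{3/2}$ for some $c>0$ and all large $t$. If $\Delta_t$ reaches zero, we are done. Otherwise,

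$$\Delta_t^{-1/2}-\Delta_{t-1}^{-1/2}\ge\Delta_t^{-1/2}\Big(1-\big(1+c\sqrt{\Delta_t}\big)^{-1/2}\Big)\longrightarrow\frac c2 .$$

Hence $F(u^t)-F(\bar u)\le\Delta_t=O(1/t^2)$. □

### A.5 Proof of Theorem 4

If $\eta^t>0$ and $u^t=0$, then $0\in\partial E(0)$. In that case the zero vector minimizes both $E$ and $F$, and all later iterates are zero. By Theorems 2 and 3, it is therefore enough to prove the following for almost every $X$: if $\eta^t>0$ and $u^t\ne0$, then $u^t$ has no zero coordinate.

Step 1 writes an iteration as one of finitely many rational maps. Step 2 reduces the claim to finding a single test matrix for each composition of these maps. Step 3 constructs the test matrices.

**Step 1.** Let $u\ne0$ solve the weighted problem for weights $\eta>0$, and put $H=\operatorname{diag}(\eta)$.

For the hinge loss and the hard margin, let $I$ and $J$ be the sets of examples with margin equal to one and less than one, respectively. For the hard margin, $J=\emptyset$. The optimality conditions give $u=H\sum_{j\in I\cup J}\alpha_jy_jx_j$, with $\alpha_j=C$ on $J$. With a bias they also give $\sum_{j\in I\cup J}\alpha_jy_j=0$. We write these conditions as

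$$u=H(c+M^\top\gamma),\qquad Mu=e, \tag{20}$$

for some vector $\gamma$, where $M$, $e$ and $c$ are defined as follows.

- Without a bias, $M$ has the rows $x_j$ for $j\in I$, $e_j=y_j$, and $c=C\sum_{j\in J}y_jx_j$.
- With a bias, choose an optimal $b$ for which $I\ne\emptyset$. Since both labels occur, the optimal values of $b$ form a compact interval, and either endpoint will do. Fix $j_0\in I$. Then $M$ has the rows $x_j-x_{j_0}$ for $j\in I\setminus\{j_0\}$, $e_j=y_j-y_{j_0}$, and $c=C\sum_{j\in J}y_j(x_j-x_{j_0})$.

Let $n\ge0$ be the number of rows of $M$. The linear map $X\mapsto M$ is onto, and so is $X\mapsto(M,c)$ if $J\ne\emptyset$. After discarding a null set of matrices $X$, we may assume that every such $M$ has rank $\min(n,d)$, and that $e$ is outside the range of $M$ whenever $n>d$ and $e\ne0$. Two types remain:

- **(A)** $e\ne0$ and $1\le n\le d$.
- **(B)** $e=0$, $0\le n<d$, and $J\ne\emptyset$.

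To justify (B), note that $Mu=0$ with $u\ne0$ forces $n<d$. If $J$ were empty, then $u^\top H^{-1}u=\gamma\cdot Mu=0$, which is impossible. In both types,

$$u=Hc+HM^\top(MHM^\top)^{-1}(e-MHc), \tag{21}$$

where the second term is absent if $n=0$.

For the squared hinge loss, let $J$ again be the set of examples with margin less than one. Without a bias, let $\Pi$ be the identity on $\mathbb R^J$. With a bias, let $\Pi$ be the orthogonal projection onto the vectors with zero sum. The optimality conditions give $u=2CHX_J^\top\Pi(y_J-X_Ju)$. This is type **(C)**:

$$u=(\mathrm{Id}+HQ)^{-1}Hc,\qquad c=2CX_J^\top\Pi y_J,\qquad Q=2CX_J^\top\Pi X_J. \tag{22}$$

Here $u\ne0$ forces $\Pi y_J\ne0$.

Call a choice of the discrete data $I,J,j_0$ that meets the conditions of its type a *pattern*. There are finitely many patterns.

**Step 2.** Fix $t$, patterns for the times $0,\dots,t$, and sign vectors $s^0,\dots,s^{t-1}\in\{-1,1\}^d$. Starting from $\eta^0$, define a *formal run*: compute $u^l$ from $\eta^l$ by (21) or (22) with the prescribed pattern, and set $\eta^{l+1}=s^l\otimes u^l$. The weights in a formal run may be negative.

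Suppose that for one matrix $X$ all required inverses exist and all coordinates of $u^0,\dots,u^t$ are nonzero. By induction on $l$, the relevant determinants and coordinates are then nonzero rational functions of $X$. So they are defined and nonzero for almost every $X$.

There are countably many formal runs. By Step 1, an actual run with $\eta^t>0$ and $u^t\ne0$ follows one of them. It therefore suffices to find one such matrix for each formal run.

**Step 3.** We take $X=X^\circ\Lambda$, where $\Lambda=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)$ and $\varepsilon\downarrow0$. From now on $M$, $c$ and $Q$ are computed from $X^\circ$.

For types (A) and (B), let the subscript $+$ denote the first $n$ coordinates and $-$ the remaining ones. Let $B$ consist of the first $n$ columns of $M$, and write

$$B^{-1}M=(\mathrm{Id}\ \ L),\qquad \beta=B^{-1}e,\qquad \tilde c=c_--L^\top c_+ .$$

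The columns of $L$ and the entries of $\tilde c$ are indexed by $n+1,\dots,d$. Choose $X^\circ$ so that the following conditions hold for all patterns:

- In types (A) and (B), $B$ is invertible and $L$ has no zero entry.
- In type (A), $\beta$ has no zero entry.
- In type (B), $\tilde c$ has no zero entry.
- In type (C), $c$ has no zero entry.

Such a choice exists. By the surjectivity noted in Step 1, and by $\Pi y_J\ne0$, each condition excludes only the zeros and poles of finitely many nonzero rational functions.

Put $v=\Lambda u$, $h=\Lambda^2\eta$ and $\hat H=\operatorname{diag}(h)$. The equations (20)–(22) for $(X,H,u)$ are equivalent to the same equations for $(X^\circ,\hat H,v)$. The weight update becomes $h_k^{\rm new}=\pm\varepsilon^kv_k$.

Call $h=h(\varepsilon)$ *graded* if its entries are nonzero for small $\varepsilon$, $h_1\to0$, and $h_{k+1}/h_k\to0$ for all $k<d$. The initial vector $h_k=\varepsilon^{2k}\eta_k^0$ is graded. We claim that for graded $h$ and every pattern, the step is defined for small $\varepsilon$ and

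$$v_k\ne0\ \ (k\le d),\qquad v_1=O(1),\qquad v_{k+1}=O(|v_k|)\ \ (k<d). \tag{23}$$

This makes $h^{\rm new}$ graded. By induction, any sufficiently small $\varepsilon$ then gives the matrix required in Step 2.

In type (C), $\mathrm{Id}+\hat HQ\to\mathrm{Id}$ and $v\to0$. From $v=\hat H(c-Qv)$ we get $v_k=h_k(c_k+o(1))$, which gives (23). In type (B) with $n=0$, we have $v=\hat Hc$, and (23) is immediate.

Now let $n\ge1$. Eliminating $\gamma$ from (20) gives

$$v_-=\hat H_-\big(\tilde c+L^\top\hat H_+^{-1}v_+\big),\qquad \big(\mathrm{Id}+L\hat H_-L^\top\hat H_+^{-1}\big)v_+=\beta-L\hat H_-\tilde c .$$

The matrix multiplying $v_+$ in the second equation tends to the identity. It equals $B^{-1}M\hat HM^\top B^{-\top}\hat H_+^{-1}$, so the step is defined for small $\varepsilon$. In type (A) we obtain

$$v_k=\beta_k+o(1)\quad(k\le n),\qquad v_k=\frac{h_k}{h_n}\big(L_{nk}\beta_n+o(1)\big)\quad(k>n).$$

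In type (B) we have $\beta=0$, and therefore

$$v_k=-h_{n+1}\big(L_{k,n+1}\tilde c_{n+1}+o(1)\big)\quad(k\le n),\qquad v_k=h_k\big(\tilde c_k+o(1)\big)\quad(k>n).$$

All leading coefficients are nonzero, so (23) holds in both types. □

### A.6 Proof of Theorem 5

Write a point of $\mathbb R^3$ as $(x,v)$ with $x\in\mathbb R$ and $v\in\mathbb R^2$. The coordinate $x$ will act as a clock that switches the active function at every iteration.

**Step 1.** Fix a $C^\infty$ function $\chi$ that is supported in $[\frac15,2]$ and equals one on $[\frac13,\frac32]$. Put $\beta=1/(2\max|\chi''|)$, and choose $L\ge100$ with $\beta L^2\ge5$. Set $\bar x=L-1$ and

$$h(x)=\beta\sum_{t\ge0}(-1)^tL^{2-3t}\,\chi\big(L^{t-1}(\bar x-x)\big).$$

The summands have disjoint supports, and the series converges uniformly together with its first two derivatives. The second derivative of the $t$th summand is bounded by $L^{-t}/2$. Thus $h\in C^2$, $|h''|\le\frac12$, and $h(\bar x)=0$.

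Let $\varepsilon=L^{-6}/3$, $c_+=(3,\varepsilon)$ and $c_-=(\varepsilon,3)$. The functions

$$f_\pm(x,v)=\tfrac12(x-L)^2\pm h(x)+\tfrac12\|v\|^2-c_\pm\cdot v$$

are $C^2$ and strongly convex. Put $E=\max(f_+,f_-)$.

**Step 2.** Denote the start by $(x^{-1},v^{-1})\in[0.9,1.1]^3$; superscripts on $x$, $v$ and $c$ are time indices. Let $c^t=c_+$ for even $t$ and $c^t=c_-$ for odd $t$. For $t\ge0$ define positive numbers

$$x^t=\frac{Lx^{t-1}}{1+x^{t-1}},\qquad v_i^t=\frac{c_i^tv_i^{t-1}}{1+v_i^{t-1}}. \tag{24}$$

The numbers $\xi_t=\bar x/x^t-1$ satisfy $\xi_t=\xi_{t-1}/L$, and $\xi_0\in[0.89,1.12]$. Since $0<\xi_t\le\xi_0$ for $t\ge0$,

$$L^{t-1}(\bar x-x^t)=\frac{\bar x}{L}\cdot\frac{\xi_0}{1+\xi_t}\in\Big(\frac13,\frac32\Big).$$

Hence $h$ is constant near $x^t$, with the value $(-1)^t\beta L^{2-3t}$. The factors $c_i^t$ alternate between $3$ and $\varepsilon$, so

$$0<v_i^t\le3.3\,(3\varepsilon)^{t/2}=3.3\,L^{-3t}.$$

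It follows that $|(c_+-c_-)\cdot v^t|<10L^{-3t}\le2|h(x^t)|$. Therefore $E$ coincides near $(x^t,v^t)$ with $f_+$ for even $t$ and with $f_-$ for odd $t$. By (24),

$$-\nabla E(x^t,v^t)=(L-x^t,\ c^t-v^t)=\Big(\frac{x^t}{x^{t-1}},\ \frac{v_1^t}{v_1^{t-1}},\ \frac{v_2^t}{v_2^{t-1}}\Big).$$

This is the optimality condition of the strictly convex problem in (3). By induction, the iterates of plain RW are $u^t=(x^t,v^t)$.

**Step 3.** These iterates are strictly positive and converge to $\bar u=(\bar x,0,0)$. However,

$$F\big(\bar x,\tfrac12,\tfrac12\big)-F(\bar u)=1+\frac14-\frac{3+\varepsilon}{2}<-\frac14 .$$

Hence $F(\bar u)>\min F+\frac14$. □
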